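# The Top Eigenvector of the Default Representation from a Shifted Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The default representation (DR) and the terminal representation (TR) both describe a state through the rewards collected on trajectories that start there. Esterhuysen and Jonsson showed that, under a spectral condition, the top eigenvector of the DR is a geometric series applied to one column of the TR. We give a simpler proof of this theorem under the same hypothesis. The eigenvector equation is a linear Bellman equation with a shifted diagonal. Reading off its rows gives existence, maximality and uniqueness together, without computing the DR or examining its lower eigenvalues. The same equation shows that, under the theorem's explicit sufficient condition, the eigenvector is exactly a TR column for modified rewards. We also give a short convergence proof for sample-based TR learning that uses no general stochastic approximation theorem.

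## 1 Introduction

Many methods in reinforcement learning summarise an environment by a matrix of long-run predictions and then work with its eigenvectors. Two such matrices are the *successor representation* (SR) [2], which records visits to states, and the *default representation* (DR) [3], which also accounts for reward.

Esterhuysen and Jonsson [1] introduced the smaller *terminal representation* (TR), which has one column per terminal state. Their case for using these columns in place of eigenvectors rests on [1, Theorem 5.1], which expresses the top DR eigenvector through the TR. We take this to be the main theorem of their paper and prove it again. The new proof differs in three ways:

- **No block inversion** - We use the equation that defines the DR and never compute the DR itself.
- **No classification of the spectrum** - One equivalence shows that the stated vector is an eigenvector, that its eigenvalue is dominant, and that there are no further top eigenvectors. It also covers ties between terminal rewards.
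- **One row for the sufficient condition** - A single row of the equation replaces a second Neumann series and its norm estimates.

We then identify the eigenvector as a TR column for shifted rewards, so that it can be learned from samples. For the sample-based update, the subject of [1, Theorem 4.2], we give a direct convergence proof.

## 2 Background

**Linearly-solvable Markov decision process:** We use the notation of [1] and recall the parts of a linearly-solvable Markov decision process (LMDP) [4] that we need. The state space $\mathcal S^+$ is the disjoint union of finite non-empty sets $\mathcal S$ (non-terminal) and $\mathcal T$ (terminal). The reward $\mathcal R:\mathcal S^+\to\mathbb R$ is negative on $\mathcal S$, and $\lambda>0$ is a temperature. Thus

$$\gamma:=\max_{s\in\mathcal S}e^{\mathcal R(s)/\lambda}<1 .$$

The default policy induces a transition matrix $P$ on $\mathcal S^+$. Its non-terminal rows are probability vectors and its terminal rows are zero. We write $P_S$ and $P_T$ for its $\mathcal S\times\mathcal S$ and $\mathcal S\times\mathcal T$ blocks. The diagonal matrix $R$ has entries $e^{\mathcal R(s)/\lambda}$, and $R_S$ is its non-terminal block.

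A vector $x$ on $\mathcal S^+$ has non-terminal part $x_S$ and terminal part $x_T$. The indicator vector of $\tau$ on $\mathcal T$ is $\mathbf e_\tau$.

**Default and terminal representations:** The DR, its restriction to $\mathcal S$, and the TR are

$$\mathbf Z=(R^{-1}-P)^{-1},\qquad \mathbf Z_S=(R_S^{-1}-P_S)^{-1},\qquad M=\mathbf Z_SP_T .$$

Appendix A.1 also checks that these are well defined. The matrix $M^+$ extends $M$ to terminal rows by $M^+(\tau',\tau)=\mathbb 1_{\tau'=\tau}$.

**Standard facts:** Let $\rho(\cdot)$ denote spectral radius. We use two textbook results, the second only for the learning theorem.

- **(F1)** If a complex square matrix $B$ has $\rho(B)<1$, then $I-B$ is invertible and $(I-B)^{-1}=\sum_{k\ge0}B^k$ [5, Section 5.6].
- **(F2)** A martingale with square-integrable increments converges almost surely on the event that the conditional variances of its increments have a finite sum [6, Section 12.13].

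## 3 Related work

The eigenvector formula and its sufficient condition are due to Esterhuysen and Jonsson [1], whose proof is the only earlier one we know. We keep two of its ingredients: the separation of terminal from non-terminal states, and the Neumann series. Both are already visible in the statement.

Tse, Chandrasekar and Machado [7] relate the eigenvectors of the DR and SR under constant rewards. They also give a sample-based update for *default features*, which include the TR. Closer to our argument, Tse and Machado [8, Section 3.4] treat absorbing terminal states with a common reward $-\delta$. They show that the terminal columns of the DR span its principal eigenspace in the limit $\delta\to0^+$. They already pass to the inverse of the DR and locate its eigenvalues with Gershgorin discs. We use these two ideas to obtain the exact formula for fixed and possibly unequal terminal rewards.

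The underlying techniques are classical. Inspecting a coordinate of largest modulus is the usual proof of Gershgorin's theorem; see Taussky [9]. Eigenvectors of reducible non-negative matrices have a general theory, surveyed by Schneider [10], which we do not need.

For sample-based learning, [1] appeals to the asynchronous stochastic approximation theorem of Tsitsiklis [11]. Our direct proof combines the shrinking error bounds of [11] with two other known devices. One is to evaluate the noise at the fixed point, as in Wainwright [12]. The other is to add the tail of the noise series to the iterate, as in the perturbation methods of Kushner and Yin [13].

## 4 Top eigenvector of the default representation

For complex $\beta\ne0$, the equation $\mathbf Zx=\beta x$ is equivalent to $(R^{-1}-P)x=\beta^{-1}x$. State by state, this reads

$$\Big(e^{-\mathcal R(s)/\lambda}-\beta^{-1}\Big)\,x(s)=\sum_{s'\in\mathcal S^+}P(s,s')\,x(s'),\qquad s\in\mathcal S^+. \tag{1}$$

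On $\mathcal S$, this is the linear Bellman equation of the LMDP with its diagonal shifted by $\beta^{-1}$. On $\mathcal T$, the right-hand side is zero. For the top eigenvector, the terminal rows determine the eigenvalue and the non-terminal rows determine the vector.

**Theorem 4.1** ([1, Theorem 5.1], with ties allowed). *Let $\mathcal T^*$ be the set of terminal states of highest reward, and let $\beta^*=\max_{\tau\in\mathcal T}e^{\mathcal R(\tau)/\lambda}$. Assume $\beta^*>\rho(\mathbf Z_S)$. Then $\beta^*$ is an eigenvalue of $\mathbf Z$, every other eigenvalue has smaller modulus, and the vectors*

$$\mathbf v^{\tau}=\begin{bmatrix}\sum_{k=0}^\infty e^{-k\mathcal R(\tau)/\lambda}\,\mathbf Z_S^k\,M_{\cdot,\tau}\\ \mathbf e_\tau\end{bmatrix},\qquad \tau\in\mathcal T^*,$$

*form a basis of its eigenspace. The assumption holds whenever $\beta^*>\gamma/(1-\gamma)$.*

*Proof:* See Appendix A.1. ∎

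When the maximiser $\tau^*$ is unique, $\mathbf v^{\tau^*}$ is the top eigenvector up to scale, as stated in [1].

**Comparison:** The table lists the steps of the proof in [1] and what becomes of each.

| Step in [1] | Here |
|---|---|
| Partition $\mathbf Z^{-1}$ into four blocks and invert it | Not needed |
| Derive a formula for a general eigenvector | Solve (1) only for $\lvert\beta\rvert\ge\beta^*$ |
| Sort the eigenpairs into two families, argue that their eigenvalues are distinct, and select the largest | Not needed |
| Expand the top eigenvector as a Neumann series | Kept |
| Bound $\rho(\mathbf Z_S)$ by factorising $\mathbf Z_S$, summing a second Neumann series and taking operator norms | Inspect one row |

**Lower eigenvalues:** Restricting to $|\beta|\ge\beta^*$ also avoids a complication. The proof in [1] inverts $\beta I-\mathbf Z_S$ at a general eigenvalue, and asserts that no $e^{\mathcal R(\tau)/\lambda}$ is an eigenvalue of $\mathbf Z_S$. The hypothesis does not guarantee this for $\tau\notin\mathcal T^*$.

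For example, take one non-terminal state with $e^{\mathcal R(s)/\lambda}=1/2$. Let it move with equal probability to two terminal states whose exponentiated rewards are $2$ and $1/2$. Then

$$\mathbf Z=\begin{bmatrix}1/2&1/2&1/8\\0&2&0\\0&0&1/2\end{bmatrix}.$$

Here $\beta^*=2>1=\gamma/(1-\gamma)$, yet $\mathbf Z_S=1/2$ equals the second terminal value, and no eigenvector has terminal part $(0,1)$. The conclusion of [1] is unaffected, because it concerns only the top eigenvalue.

## 5 Additional properties: shifted rewards and sample-based learning

Nothing in this section is used in the proof of Theorem 4.1.

**Shifted rewards:** Equation (1) explains the threshold $\gamma/(1-\gamma)$. The shift can be absorbed into negative rewards exactly when $\beta^*$ exceeds it.

**Theorem 5.1.** *The relation*

$$e^{-\widetilde{\mathcal R}(s)/\lambda}=e^{-\mathcal R(s)/\lambda}-1/\beta^*,\qquad s\in\mathcal S, \tag{2}$$

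*defines negative rewards $\widetilde{\mathcal R}$ on $\mathcal S$ if and only if $\beta^*>\gamma/(1-\gamma)$. In that case, let $\widetilde M$ be the TR for the rewards $\widetilde{\mathcal R}$ and the same $P$. Then $\mathbf v^\tau=\widetilde M^+(\cdot,\tau)$ for every $\tau\in\mathcal T^*$.*

*Proof:* See Appendix A.2. ∎

Under this condition, and given $\beta^*$, any algorithm that learns a TR column also learns the top DR eigenvector. It suffices to transform each observed reward by (2).

**Learning:** Let $(\mathcal F_t)$ be a filtration describing the history. At time $t$, the state $s_t\in\mathcal S$ and the step size $\alpha_t\in[0,1]$ are $\mathcal F_t$-measurable. The successor $s'_t$ is $\mathcal F_{t+1}$-measurable and has law $P(s_t,\cdot)$ given $\mathcal F_t$. This covers episodes run under the default policy with any restart rule.

Starting from an arbitrary $\widehat M_0$, the update of [1] changes only row $s_t$:

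$$\widehat M_{t+1}(s_t,\cdot)=(1-\alpha_t)\,\widehat M_t(s_t,\cdot)+\alpha_t\,e^{\mathcal R(s_t)/\lambda}\,\widehat M_t^+(s'_t,\cdot). \tag{3}$$

Write $\alpha_t(s)=\alpha_t\mathbb 1_{s_t=s}$ for the step size applied to state $s$.

**Theorem 5.2** ([1, Theorem 4.2]). *Suppose that almost surely $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$ for every $s\in\mathcal S$. Then the iterates (3) converge to $M$ almost surely.*

*Proof:* See Appendix A.3. ∎

The statement in [1] writes the step-size conditions without reference to the state. They have to be read state by state, as in the theorem of [11] that its proof invokes. Otherwise some row might never be updated.

**Limitations:** The original proof of Theorem 4.1 is already elementary, and our gain lies in the steps removed. We do not revisit the results of [1] on dynamic programming, alternative reward formulations or compositionality.

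## 6 Conclusion

The relation between the TR and the top DR eigenvector can be read from the rows of one shifted Bellman equation. This proves the theorem of Esterhuysen and Jonsson at full strength, without block inversion or any analysis of the lower spectrum. Under their sufficient condition, the eigenvector is itself a TR column for shifted rewards and can be learned by the TR update.

## Appendix A: Theory

Each statement is repeated before its proof.

### A.1 Proof of Theorem 4.1

**Theorem 4.1.** *Assume $\beta^*>\rho(\mathbf Z_S)$. Then $\beta^*$ is an eigenvalue of $\mathbf Z$, every other eigenvalue has smaller modulus, and the vectors $\mathbf v^\tau$, $\tau\in\mathcal T^*$, form a basis of its eigenspace. The assumption holds whenever $\beta^*>\gamma/(1-\gamma)$.*

*Proof:* Fix a complex $\beta$ with $|\beta|\ge\beta^*$. We find all solutions of $\mathbf Zx=\beta x$, that is, of (1).

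The non-terminal rows of (1) say $(\mathbf Z_S^{-1}-\beta^{-1}I)x_S=P_Tx_T$. Multiplied by $\mathbf Z_S$, they become $(I-\beta^{-1}\mathbf Z_S)x_S=Mx_T$. Since $|\beta|>\rho(\mathbf Z_S)$, by (F1) they hold if and only if

$$x_S=\sum_{k=0}^\infty\beta^{-k}\,\mathbf Z_S^k\,Mx_T .$$

The terminal rows of (1) say that $x(\tau)=0$ unless $e^{\mathcal R(\tau)/\lambda}=\beta$. As $|\beta|\ge\beta^*$, this exception occurs exactly when $\beta=\beta^*$ and $\tau\in\mathcal T^*$.

So for $\beta\ne\beta^*$ the only solution is $x=0$. For $\beta=\beta^*$ the solutions are exactly the linear combinations of the $\mathbf v^\tau$, $\tau\in\mathcal T^*$. These vectors are independent because their terminal parts are.

**Sufficient condition:** Let $(R_S^{-1}-P_S)u=\kappa u$ with $u\ne0$, and scale $u$ so that $u(s)=1=\|u\|_\infty$ for some $s\in\mathcal S$. Row $s$ gives

$$|\kappa|=\big|e^{-\mathcal R(s)/\lambda}-(P_Su)(s)\big|\ \ge\ \gamma^{-1}-1>0. \tag{4}$$

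The eigenvalues of $\mathbf Z_S$ are the numbers $1/\kappa$, so $\rho(\mathbf Z_S)\le\gamma/(1-\gamma)$. ∎

**Well-definedness:** The derivation of (4) does not assume that $\mathbf Z_S$ or $\mathbf Z$ exists, and it shows that $R_S^{-1}-P_S$ is invertible. If $(R^{-1}-P)x=0$, the terminal rows give $x_T=0$ and the remaining rows then give $x_S=0$. Hence $\mathbf Z$ exists too. Finally, $R^{-1}-P$ maps $(\mathbf Z_Su,0)$ to $(u,0)$ for every $u$, so $\mathbf Z_S$ is indeed the restriction of $\mathbf Z$ to $\mathcal S$.

### A.2 Proof of Theorem 5.1

**Theorem 5.1.** *Relation (2) defines negative rewards on $\mathcal S$ if and only if $\beta^*>\gamma/(1-\gamma)$. In that case $\mathbf v^\tau=\widetilde M^+(\cdot,\tau)$ for every $\tau\in\mathcal T^*$.*

*Proof:* Relation (2) defines negative rewards exactly when its right-hand side exceeds $1$ for all $s\in\mathcal S$. This means $1/\gamma-1/\beta^*>1$, or equivalently $\beta^*>\gamma/(1-\gamma)$.

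In that case Theorem 4.1 applies, so $\mathbf v^\tau$ solves (1) with $\beta=\beta^*$. With $\widetilde R_S=\operatorname{diag}(e^{\widetilde{\mathcal R}(s)/\lambda})$, the non-terminal rows read $(\widetilde R_S^{-1}-P_S)\mathbf v^\tau_S=P_T\mathbf e_\tau$. Therefore $\mathbf v^\tau_S=\widetilde M\mathbf e_\tau$. Both $\mathbf v^\tau$ and $\widetilde M^+(\cdot,\tau)$ have terminal part $\mathbf e_\tau$. ∎

### A.3 Proof of Theorem 5.2

**Theorem 5.2.** *Suppose that almost surely $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$ for every $s\in\mathcal S$. Then the iterates (3) converge to $M$ almost surely.*

*Proof:* Fix $\tau\in\mathcal T$. Put $m=M^+(\cdot,\tau)$, $m_t=\widehat M_t^+(\cdot,\tau)$ and $g_t=e^{\mathcal R(s_t)/\lambda}\le\gamma$. The error $E_t=m_t-m$ vanishes on $\mathcal T$. By (3), $\|m_{t+1}\|_\infty\le\|m_t\|_\infty$, so $L=\limsup_t\|E_t\|_\infty$ is finite. We show that $L\le\gamma L$ almost surely.

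The noise $\xi_t=g_t\,m(s'_t)-m(s_t)$ is bounded by the constant $2\|m\|_\infty$. It has mean zero given $\mathcal F_t$, because $(R_S^{-1}-P_S)M=P_T$. By (F2), the series $\sum_t\alpha_t(s)\xi_t$ converges almost surely for each $s\in\mathcal S$. Its tails therefore satisfy

$$W_t(s):=\sum_{k\ge t}\alpha_k(s)\,\xi_k\longrightarrow0 .$$

Fix a sample path on which these limits and the step-size conditions hold, and fix $s\in\mathcal S$. We have

$$
\begin{aligned}
E_{t+1}(s)&=(1-\alpha_t(s))\,E_t(s)+\alpha_t(s)\big[g_tE_t(s'_t)+\xi_t\big],\\
W_{t+1}(s)&=W_t(s)-\alpha_t(s)\,\xi_t .
\end{aligned}
$$

Adding the two lines cancels $\xi_t$. With $f_t=E_t(s)+W_t(s)$, we get

$$f_{t+1}=(1-\alpha_t(s))\,f_t+\alpha_t(s)\big[g_tE_t(s'_t)+W_t(s)\big].$$

Take any $c>\gamma L$. From some time $t_0$ on, the bracket has absolute value at most $c$, and hence

$$|f_{t+1}|-c\le(1-\alpha_t(s))\,\big(|f_t|-c\big).$$

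Since $\sum_t\alpha_t(s)=\infty$, we have $\prod_{t\ge t_0}(1-\alpha_t(s))=0$, so $\limsup_t|f_t|\le c$. As $W_t(s)\to0$, also $\limsup_t|E_t(s)|\le c$. This holds for each of the finitely many $s$ and for every $c>\gamma L$. Thus $L\le\gamma L$, and so $L=0$. ∎
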